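\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{exmp}{Example}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mc}{M_{\mathrm{cut}}}

\title{Exact repair in the rack model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the rack model of distributed storage, each of $n$ nodes stores $\alpha$
symbols and any $k$ nodes recover the file. A newcomer downloads $\beta_c$
symbols from every other node of its rack and $\beta_e\le\beta_c$ from every
remaining node. Mincut analysis describes this model when the newcomer may store
new data. We study exact repair, where it must restore the lost data.

We give a construction of exact-repair codes for an arbitrary network, and use
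it to determine the whole tradeoff for racks of equal size in two cases: among
linear codes, for every $k$, when $\beta_c\ge\alpha$; and among all codes, for
every $\beta_c\ge\beta_e$, when $k=n-1$. For all rack sizes and all parameters,
exact repair attains the mincut bound once the bandwidths are doubled, and the
factor $2$ is optimal. For hierarchies with any number of levels, such as nodes,
racks and data centers, a factor $4$ suffices. For general networks no factor
does.
\end{abstract}

\section{Introduction}

A distributed storage system must replace its failed nodes while keeping the
file recoverable. Regenerating codes \cite{Dim} trade the amount of data stored
in a node against the bandwidth of this repair. Under \emph{functional repair},
the newcomer may store anything that keeps the system working, and the optimal
tradeoff is given by a mincut. Under \emph{exact repair}, it must store the data
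that was lost, and the mincut bound is not attainable in general \cite{Ti433}.

Gast\'on, Pujol and Villanueva \cite{GPV}, building on the static cost model of
\cite{Akh}, introduced the rack model. Here a newcomer downloads more from the
nodes of its own rack than from the others. They ended with three problems: to
construct optimal codes, to treat a third level of cost between data centers,
and to understand locality inside a rack.

For racks of equal size, the functional-repair capacity was found by Sohn
\emph{et al.} \cite{Sohn}. Exact-repair codes have been given at the minimum
storage and minimum bandwidth ends of that tradeoff \cite{SohnMSR},
\cite{SohnMBR}. The exact-repair tradeoff between these ends has, to our
knowledge, remained open. Much of the later work \cite{Hou}, \cite{CB},
\cite{PAM} concerns other models, in which the nodes of a helper rack pool their
data before sending it. Without racks, Tian recently proved that the cascade
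codes of Elyasi and Mohajer \cite{EM} are optimal among linear codes
\cite{TiLin}, and that the layered codes of \cite{Lay} are optimal among all
codes when $k=n-1$ \cite{TiAll}.

We prove the following results for the model of \cite{GPV}, without pooling and
with all surviving nodes available as helpers.
\begin{itemize}
\item If the traffic inside a rack is unrestricted and the racks have equal
size, we find the whole tradeoff of linear exact-repair codes, for all $n$ and
$k$ (Theorem~\ref{th:free}). It runs from locally repairable codes to minimum
storage codes. Unequal racks are covered under a balance condition. For two or
three racks of any sizes, the codes are optimal even among nonlinear codes.
\item If $k=n-1$ and the racks have equal size, we find the tradeoff of all
exact-repair codes for every ratio between the two bandwidths
(Theorem~\ref{th:one}).
\item For all rack sizes, all $k$ and all ratios, exact repair attains the
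mincut bound with the same storage and twice the bandwidth on each link. No
smaller constant works (Theorem~\ref{th:two}).
\item The same holds with the constant $4$ in every hierarchy, whatever its
depth, its shape and its bandwidths (Theorem~\ref{th:four}).
\end{itemize}

All the codes come from one construction (Theorem~\ref{th:con}), which turns any
weighted family of sets of nodes into an exact-repair code and bounds its file
size by Hall's theorem. The converses rest on the methods and results of
\cite{TiLin} and \cite{TiAll}.

Section~\ref{sec:prev} recalls the models and the known bounds.
Section~\ref{sec:con} gives the construction. Section~\ref{sec:rack} applies it
to the rack model, and Section~\ref{sec:gen} to general hierarchies.
Section~\ref{sec:ana} compares exact and functional repair, and
Section~\ref{sec:end} lists what remains open.

\section{Previous models}
\label{sec:prev}

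Let $V$ be a set of $n$ nodes, let $1\le k<n$, and put $r=n-k$. An
\emph{exact-repair code} encodes a file of $M$ symbols into $\alpha$ symbols per
node, so that any $k$ nodes determine the file. When a node $f$ fails, each
$v\ne f$ sends at most $\beta_{vf}=\beta_{fv}$ symbols computed from its own
content, and these symbols determine the content of $f$. The code is
\emph{linear} if all these maps are linear over a finite field. All parameters
are nonnegative rationals, with $\alpha>0$. They are \emph{attained} if some
positive integer multiple of them is realized by a code. We write
$x^+=\max(x,0)$ and $0^0=1$.

\subsection{Basic model}

In the model of \cite{Dim}, all the bandwidths equal $\beta$. We need its
exact-repair tradeoff with a parameter $\kappa\ge1$ in the place of $k$. For a
\emph{mode} $m\in\{0,\dots,\kappa\}$, let
$a_s=\binom{\kappa}{s}(r-1)^{m-s}$ for $0\le s\le m$, let $a_s=0$ for $s>m$, and
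define
\begin{equation}\label{eq:modes}
A_m=\sum_s a_s,\qquad B_m=\frac1\kappa\sum_s s\,a_s,\qquad
D_m=\binom{\kappa}{m+1}.
\end{equation}
Let $e_s=ra_s$ for $s\ne m+1$, and $e_{m+1}=D_m$. From
$(\kappa-s)\binom\kappa s=(s+1)\binom\kappa{s+1}$ we get
\begin{equation}\label{eq:id}
(\kappa-s)a_s+(s+1)a_{s+1}=(s+1)e_{s+1}\qquad(s\ge0),
\end{equation}
and summing over $s$ gives
\begin{equation}\label{eq:id2}
\kappa(A_m-rB_m)=(m+1)D_m.
\end{equation}
Passing from $m$ to $m+1$ multiplies the weights $a_s$ by $r-1$ and adds a
positive weight at $s=m+1$. So $B_m/A_m$ increases strictly, from $0$ at $m=0$
to $1/r$ at $m=\kappa$. We may therefore define $\delta_\kappa(\alpha,\beta)=0$
for $r\beta\ge\alpha$, and otherwise
\begin{equation}\label{eq:delta}
\delta_\kappa(xA_m+yA_{m+1},\,xB_m+yB_{m+1})=xD_m+yD_{m+1}
\qquad(x,y\ge0,\ 0\le m<\kappa).
\end{equation}
In the basic model, the file size $k\alpha-\delta_k(\alpha,\beta)$ is attained
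\cite{EM}, \cite{DLW}, and it is optimal among linear codes \cite{TiLin}.

We use one result on storage codes without proof. By \cite[Theorem 1]{TiAll},
every exact-repair code of the basic model with $N\ge2$ nodes and $k=N-1$,
linear or not, satisfies
\begin{equation}\label{eq:tian}
N\alpha-M\ \ge\ \rho_N(\alpha,\beta):=\max\Bigl\{\alpha,\
\max_{1\le t\le N-1}\frac{2tN\alpha-N(N-1)\beta}{t(t+1)}\Bigr\}.
\end{equation}

\subsection{Rack model and mincut bound}

In the rack model, $V$ is partitioned into $L\ge2$ racks of sizes
$n_1,\dots,n_L$. The bandwidth is $\beta_c$ inside a rack and
$\beta_e\le\beta_c$ between racks. As in \cite{GPV}, $\tau$ denotes the ratio
$\beta_c/\beta_e$.

For arbitrary bandwidths and $R\subseteq V$, put
\begin{equation}\label{eq:cut}
\Lambda(R)=\max_{F\subseteq V\setminus R}\Bigl(|F|\alpha-
\sum_{f\in F,\,v\in R}\beta_{vf}-\sum_{\{f,g\}\subseteq F}\beta_{fg}\Bigr),
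\qquad \Mc=k\alpha-\max_{|R|=r}\Lambda(R).
\end{equation}
Every code satisfies $M\le\Mc$, even under functional repair. To see this in the
information flow graph of \cite{Dim}, replace the nodes of $F$ one after
another, and connect the data collector to $V\setminus R$. Cut the storage arcs
of the nodes outside $F\cup R$. Cut also the arcs which enter a newcomer from $R$
or from a node of $F$ not yet replaced. The weight of this cut is $k\alpha$ minus
the expression maximized in (\ref{eq:cut}).

\begin{exmp}
The curve plotted in \cite[Section V]{GPV} for two racks of six nodes, $k=10$,
$\tau=2$ and $M=1$ contains the point $\alpha=1/10$, $\beta_e=1/40$. Take two
nodes of one rack as $R$, and one node of the other as $F$. Then
$\Mc\le9\alpha+2\beta_e=0.95$, so this point is not attainable. The smaller cut
comes from an order of failures which alternates between the racks, as in
\cite{Sohn}. For this reason our benchmark is (\ref{eq:cut}).
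\end{exmp}

\section{Coupled layers}
\label{sec:con}

A \emph{weighting} assigns a rational $\mu(S)\ge0$ to each $S\subseteq V$. It
has \emph{storage} $\alpha$ if $\sum_{S\ni v}\mu(S)=\alpha$ for all $v$, and its
\emph{bandwidths} are $\beta^\mu_{vf}=\sum_{S\ni v,f}\mu(S)$. An \emph{up-set}
is a family of subsets of $V$, possibly empty, which is closed under taking
supersets. Define
\begin{equation}\label{eq:Delta}
\Delta_\mu(R)=\max_{\mathcal U\text{ up-set}}\
\sum_{S\in\mathcal U}\mu(S)\,\bigl(1-|S\cap R|\bigr).
\end{equation}
This quantity is positively homogeneous and subadditive in $\mu$.

A layered code \cite{Lay} puts $\mu(S)$ independent parity checks on each set
$S$. We let the check of a layer involve, in addition, every layer whose set
contains $S$. The idea of adding symbols of one layer to the checks of another
appears in \cite{Pig}, \cite{EM} and \cite{DL}. Doing so generically, along all
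inclusions, frees it from any symmetry between the nodes.

\begin{theo}\label{th:con}
Let $\mu$ be a weighting with storage $\alpha$. Then the file size
$k\alpha-\max_{|R|=r}\Delta_\mu(R)$, if positive, is attained by a linear
exact-repair code with storage $\alpha$ and bandwidths $\beta^\mu_{vf}$. The
helpers send stored symbols and perform no computation.
\end{theo}

\begin{proof}
Scale $\mu$ to be integral. Let $X$ be a set of layers, containing $\mu(S)$
layers $\xi$ with $S_\xi=S$ for each $S$. Node $v$ stores a symbol $c_{v,\eta}$
for each layer $\eta$ with $v\in S_\eta$. Let $C$ be defined by the checks
\begin{equation}\label{eq:checks}
\sum_{\eta:\,S_\eta\supseteq S_\xi}\ \sum_{v\in S_\eta}
h_{\xi,v,\eta}\,c_{v,\eta}=0\qquad(\xi\in X).
\end{equation}
Let $H$ be their matrix, and $H_R$ its submatrix on the symbols stored in $R$.
For now, the coefficients $h_{\xi,v,\eta}$ are distinct indeterminates.

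To repair $f$, each $v$ sends its $\beta^\mu_{vf}$ symbols $c_{v,\eta}$ with
$f\in S_\eta$. A check with $f\in S_\xi$ involves only layers which contain $f$,
so its only unknowns are symbols of $f$. There are $\alpha$ such checks and
$\alpha$ unknowns. Their matrix has indeterminates all along its diagonal, so
its determinant is a nonzero polynomial.

The rank of $H_R$ is the size of a largest matching in the bipartite graph of
its nonzero entries. For $Y\subseteq X$, let $\mathcal U$ be the up-set
generated by the sets $S_\xi$, $\xi\in Y$. Then
$|Y|\le\sum_{S\in\mathcal U}\mu(S)$, and the rows of $Y$ meet exactly
$\sum_{S\in\mathcal U}\mu(S)|S\cap R|$ columns of $H_R$. The deficiency form of
Hall's theorem gives $\operatorname{rank}H_R\ge|X|-\Delta_\mu(R)$.

Over a large finite field, choose the coefficients so that the finitely many
determinants just used remain nonzero. For $|R|=r$, the projection of $C$ on
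$V\setminus R$ has dimension
\[
(n\alpha-\operatorname{rank}H)-(r\alpha-\operatorname{rank}H_R)
\ \ge\ k\alpha-\Delta_\mu(R).
\]
Let $M$ be the least of these bounds. The kernel of each projection has
codimension at least $M$ in $C$. If the field is large enough, some subspace of
dimension $M$ meets all these kernels trivially. It is the required code.
\end{proof}

\begin{lemm}\label{le:group}
If $J\subseteq V\setminus R$ contains every $S$ with $\mu(S)>0$ and
$S\cap R=\emptyset$, then
\[
\Delta_\mu(R)\le\sum_{T\subseteq J}\Bigl(\sum_{S:\,S\cap J=T}
\mu(S)(1-|S\cap R|)\Bigr)^+.
\]
\end{lemm}

\begin{proof}
An up-set $\mathcal U$ contains $\mathcal U'=\{S:S\cap J\in\mathcal U\}$. A set
of $\mathcal U\setminus\mathcal U'$ is not contained in $J$, so its term in
(\ref{eq:Delta}) is at most zero. Group the terms of $\mathcal U'$ by $S\cap J$.
\end{proof}

\section{Rack model with exact repair}
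\label{sec:rack}

\subsection{Case $\beta_c\ge\alpha$}

In this case a newcomer may read its whole rack, and only the traffic between
racks is limited. Let $\kappa$ be the largest number of racks which together
contain at most $k$ nodes. The racks are \emph{balanced} if every $\kappa$ of
them contain at most $k$ nodes. Racks of equal size $u$ are balanced, with
$\kappa=\lfloor k/u\rfloor$. If $\kappa=0$, then every $R$ of size $r$ meets
every rack, and giving weight $\alpha$ to each rack attains $M=k\alpha$. So we
assume that $\kappa\ge1$.

\begin{theo}\label{th:free}
Let $\beta_c\ge\alpha$. For all rack sizes, the file size
\begin{equation}\label{eq:main}
M=k\alpha-\delta_\kappa(\alpha,\beta_e)
\end{equation}
is attained by a linear exact-repair code. If the racks are balanced, no linear
exact-repair code stores more. If $\kappa\le2$, and in particular if there are
two or three racks of any sizes, then (\ref{eq:main}) equals $\Mc$ and no code
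stores more.
\end{theo}

Note that $\delta_\kappa$ depends on $\kappa$, which counts racks, and on $r$,
which counts nodes. When $L<\kappa+r$, no $\kappa+r$ nodes lie in distinct
racks, so the converse cannot be read off from a basic subsystem. We prove the
theorem through two propositions.

\begin{prop}\label{pr:ach}
For each $0\le m\le\kappa$, there is a weighting with storage $A_m$, bandwidth
$A_m$ inside a rack and bandwidth $B_m$ between racks, such that
$\Delta_\mu(R)\le D_m$ whenever $|R|=r$.
\end{prop}

\begin{proof}
Put $\ell=L-\kappa-1$. Since $k<n$, we have $\ell\ge0$. Any $r$ racks contain at
least $r$ nodes, so $\kappa\ge L-r$ and $\ell\le r-1$. Define integers $q_j$,
with $q_j=0$ for $j<0$, by
\[
q(x)=\sum_jq_jx^j=\frac1{(1+x)^\ell\,(1-(r-1)x)}.
\]
They are nonnegative, because
$\log q(x)=\sum_{j\ge1}\bigl((r-1)^j+(-1)^j\ell\bigr)x^j/j$ has nonnegative
coefficients. Give weight $q_{m+1-i}$ to every union of $i\ge0$ racks, and
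weight zero to all other sets. The storage and the bandwidth inside a rack are
$[x^m](1+x)^{L-1}q(x)=A_m$. The bandwidth between racks is
$[x^{m-1}](1+x)^{L-2}q(x)=B_m$.

Let $|R|=r$, and let $J$ be the union of the $h\le\kappa$ racks which $R$ does
not meet. Summing over all sets $I$ of the other $L-h$ racks,
\[
\sum_Ix^{|I|}\Bigl(1-\Bigl|R\cap\bigcup I\Bigr|\Bigr)
=(1+x)^{L-h}-rx(1+x)^{L-h-1}=\frac{(1+x)^{\kappa-h}}{q(x)}.
\]
Hence, if $T\subseteq J$ is a union of $i$ racks, the inner sum in
Lemma~\ref{le:group} equals $\binom{\kappa-h}{m+1-i}$. It vanishes for any other
$T$. Therefore
\[
\Delta_\mu(R)\le\sum_i\binom hi\binom{\kappa-h}{m+1-i}=\binom\kappa{m+1}.
\qedhere
\]
\end{proof}

\begin{exmp}
Take three racks of two nodes, $k=4$ and $m=1$. Then $r=\kappa=2$ and
$q(x)=1/(1-x)$. There is one layer for each pair of racks, one for each rack,
and one for the empty set. These seven checks give $\alpha=3$, $\beta_e=1$ and
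$M=11$.
\end{exmp}

The converse uses the Vandermonde ranks of Tian \cite{TiLin}, which we write as
nullities. Fix distinct field elements $z_v$, $v\in V$. For a family
$\mathcal X=(X_f)_{f\in F}$ of subspaces of a space $W$, indexed by nodes, put
\[
K_t(\mathcal X)=\Bigl\{(x_f)\in\prod_fX_f:\ \sum_fz_f^jx_f=0
\text{ for }0\le j<t\Bigr\},\qquad\nu_t(\mathcal X)=\dim K_t(\mathcal X).
\]
Thus $\nu_0=\sum_f\dim X_f$, and $\nu_t=0$ for $t\ge|F|$. Let $\mathcal X-g$ be
the family without $X_g$. The difference
$\nu_t(\mathcal X)-\nu_t(\mathcal X-g)$ is the dimension of the projection of
$K_t(\mathcal X)$ on the coordinate $g$. The next lemma restates
\cite[Lemmas 2 and 3]{TiLin}; we include the short proof.

\begin{lemm}\label{le:tian}
(a) If $X_g=W$ and $t\ge1$, then $\nu_t(\mathcal X)=\nu_{t-1}(\mathcal X-g)$.

(b) For $t\ge0$,
$\sum_{g\in F}\bigl(\nu_t(\mathcal X)-\nu_t(\mathcal X-g)\bigr)\ge
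(t+1)\nu_t(\mathcal X)-t\,\nu_{t+1}(\mathcal X)$.
\end{lemm}

\begin{proof}
For (a), the map $(x_f)\mapsto((z_f-z_g)x_f)_{f\ne g}$ is an isomorphism between
the two kernels. In (b), the left side is the dimension of the product $P$ of
the coordinate projections of $K_t$. The space $P$ contains $K_t$ and is
invariant under $Z:(x_f)\mapsto(z_fx_f)$. For $x\in K_t$ and $1\le j\le t$, the
vector $Z^jx$ lies in $P\cap K_{t-j}$, and it lies in $K_{t-j+1}$ exactly when
$x\in K_{t+1}$. So each of the $t$ quotients
$(P\cap K_{t-j})/(P\cap K_{t-j+1})$ has dimension at least $\nu_t-\nu_{t+1}$.
\end{proof}

\begin{prop}\label{pr:conv}
If the racks are balanced, then every linear exact-repair code satisfies
$k\alpha-M\ge\delta_\kappa(\alpha,\beta_e)$, whatever the value of $\beta_c$.
\end{prop}

\begin{proof}
Put $\delta=k\alpha-M\ge0$. Extend the field $\F$, if necessary, so that the
$z_v$ exist. Let $C\subseteq(\F^\alpha)^V$ be the code, and $\pi_v$ the
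projection on node $v$. The repair equations of $f$ span a subspace
$U_f\subseteq C^\perp$ which $\pi_f$ maps bijectively onto $\F^\alpha$. Put
$P_{vf}=\pi_v(U_f)$, so that $\dim P_{vf}\le\beta_{vf}$ for $v\ne f$. For
$|R|=r$, the words of $C^\perp$ which vanish on $R$ form a space of dimension
$\delta$.

\emph{Ordered repair.} As in \cite{TiLin}, we bound one nullity from both sides.
Fix distinct nodes $v_1,\dots,v_\kappa$, a set $R$ of $r$ other nodes, and
$t\ge1$. Write $\mathcal Y^i=(U_{v_1},\dots,U_{v_i})$ and
$\mathcal P_v^i=(P_{vv_1},\dots,P_{vv_i})$. The map $\pi_{v_i}$ sends
$K_t(\mathcal Y^i)$ into $K_t(\mathcal P^i_{v_i})$, and it is injective on the
last coordinate. By Lemma~\ref{le:tian}(a),
\begin{equation}\label{eq:in}
\nu_t(\mathcal Y^i)-\nu_t(\mathcal Y^{i-1})
\le\nu_t(\mathcal P^i_{v_i})-\nu_t(\mathcal P^{i-1}_{v_i})
=\nu_{t-1}(\mathcal P^{i-1}_{v_i})-\nu_t(\mathcal P^{i-1}_{v_i}).
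\end{equation}
The map $(x_f)\mapsto(\sum_fz_f^jx_f)_{j<t}$ on $\prod_iU_{v_i}$ has an image of
dimension $\kappa\alpha-\nu_t(\mathcal Y^\kappa)$ in $(C^\perp)^t$. Projecting
this image on $R$ loses at most $t\delta$ dimensions, so
\begin{equation}\label{eq:out}
\kappa\alpha-\nu_t(\mathcal Y^\kappa)\le t\delta+\sum_{v\in R}
\bigl(\nu_0(\mathcal P_v^\kappa)-\nu_t(\mathcal P_v^\kappa)\bigr).
\end{equation}

\emph{Averaging over racks.} Choose $(v_0,\dots,v_\kappa)$ uniformly among the
sequences of $\kappa+1$ nodes lying in distinct racks. This sequence is
exchangeable, even if the rack sizes differ. Given $v_1,\dots,v_\kappa$, the
node $v_0$ is uniform among the nodes outside their racks. There are at least
$r$ such nodes, by balance; let $R$ be a uniform subset of $r$ of them. Put
\[
b=\E\dim P_{v_0v_1}\le\beta_e,\qquad N_t(i)=\E\,\nu_t(\mathcal P^i_{v_0}),\qquad
p_t=N_t(\kappa),\qquad Q_t=\sum_{i<\kappa}N_t(i),
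\]
and $c_t=\kappa(\alpha-rb)-t\delta$. Note that $p_0=\kappa b$. Summing
(\ref{eq:in}) over $i$, combining it with (\ref{eq:out}) and taking
expectations, we obtain
\begin{equation}\label{eq:R1}
Q_t\ge Q_{t+1}+c_{t+1}+r\,p_{t+1}\qquad(t\ge0).
\end{equation}
Lemma~\ref{le:tian}(b) gives $i(N_t(i)-N_t(i-1))\ge(t+1)N_t(i)-tN_{t+1}(i)$.
The sum of these inequalities over $1\le i\le\kappa$ is
$\kappa p_t-Q_t\ge(t+1)(Q_t+p_t)-t(Q_{t+1}+p_{t+1})$. With (\ref{eq:R1}), it
yields
\begin{equation}\label{eq:R2}
(\kappa-t-1)\,p_t\ge2Q_t+t\bigl(c_{t+1}+(r-1)p_{t+1}\bigr).
\end{equation}

\emph{One inequality for each segment.} Fix $0\le m\le\kappa-2$. Set
$\hat Q_{m+1}=\hat p_{m+1}=0$, and define $\hat Q_t,\hat p_t$ for $t=m,\dots,0$
by imposing equality in (\ref{eq:R1}) and (\ref{eq:R2}). All the coefficients
are nonnegative and $\kappa-t-1>0$. By downward induction, $Q_t\ge\hat Q_t$ and
$p_t\ge\hat p_t$. Thus
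\[
\kappa b\ \ge\ \hat p_0=\sum_{t=1}^{m+1}w_t\bigl(\kappa(\alpha-rb)-t\delta\bigr),
\]
where the $w_t\ge0$ depend only on $\kappa,r,m$, and $w_1>0$. This has the form
$\delta\ge g_m(\alpha,b)$, with $g_m$ linear and decreasing in $b$. Hence
$\delta\ge g_m(\alpha,\beta_e)$.

We claim that $g_m(A_j,B_j)=D_j$ for $j\in\{m,m+1\}$. Let $a_s,e_s$ be the
numbers of mode $j$, and substitute $(\alpha,b,\delta)=(A_j,B_j,D_j)$. By
(\ref{eq:id2}), $c_t=(j+1-t)D_j$. We check that the recursion is solved by
\[
\hat p_t=\sum_sa_s(s-t)^+,\qquad\hat Q_t=\sum_{s>t}e_s\binom{s-t}2.
\]
Both vanish at $t=m+1$. For $t\le m$, we have
$\hat Q_t-\hat Q_{t+1}=\sum_se_s(s-t-1)^+=r\hat p_{t+1}+c_{t+1}$, which is
equality in (\ref{eq:R1}). By (\ref{eq:id}),
\begin{align*}
(\kappa-t-1)\hat p_t+t\hat p_{t+1}
&=\sum_sa_s\bigl((\kappa-s)(s-t)^++s(s-t-1)^+\bigr)\\
&=\sum_ss\,e_s(s-t-1)^+=2\hat Q_t+t(\hat Q_t-\hat Q_{t+1}),
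\end{align*}
which gives equality in (\ref{eq:R2}). Finally $\hat p_0=\kappa B_j$, and the
claim follows.

For $m=\kappa-1$, note that $Q_{\kappa-1}=0$. So (\ref{eq:R1}) gives
$c_\kappa\le0$, and $\delta\ge g_{\kappa-1}(\alpha,\beta_e):=\alpha-r\beta_e$.
By (\ref{eq:id2}), this function also equals $D_j$ at the modes $j=m,m+1$.
Therefore each $g_m$ agrees with $\delta_\kappa$ on the cone spanned by the
modes $m$ and $m+1$, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
Combine the weightings of Proposition~\ref{pr:ach} as in (\ref{eq:delta}), using
mode $\kappa$ alone if $r\beta_e\ge\alpha$. Theorem~\ref{th:con} then attains
(\ref{eq:main}). The linear converse is Proposition~\ref{pr:conv}.

Next, choose $R$ disjoint from $\kappa$ racks, and let $F$ contain at most one
node from each of them. This gives
$\Lambda(R)\ge\sum_{i<\kappa}(\alpha-(r+i)\beta_e)^+$. The modes $(A_m,B_m,D_m)$
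are $(1,0,1)$, $(r,1,0)$ for $\kappa=1$, and $(1,0,2)$, $(r+1,1,1)$,
$(r^2,r,0)$ for $\kappa=2$. In both cases the last sum equals $\delta_\kappa$.
\end{proof}

For a fixed $M$, the tradeoff curve (\ref{eq:main}) is the polygonal line
through the points
\[
(\alpha,\beta_e)=\frac{M}{kA_m-D_m}\,(A_m,B_m).
\]
Mode $\kappa$ is the minimum storage point $(M/k,\,M/(kr))$. Mode $0$, which
stores a file when $k>\kappa$, is the point $(M/(k-\kappa),\,0)$, where every
repair stays inside its rack. If $\tau\ge\kappa+r-1$, the hypothesis
$\beta_c\ge\alpha$ holds along the whole curve from mode $1$ to mode $\kappa$.

For racks of equal size $u$, the number $b$ in the converse is an average over
all pairs of nodes in different racks. Hence the bound also holds when helpers
are selected or send unequal amounts, with $(n-u)\beta_e$ read as the average
traffic between racks in one repair.

\subsection{Case $k=n-1$}

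Here both bandwidths may be limited, and the codes need not be linear.

\begin{theo}\label{th:one}
Let $k=n-1$, let all racks have size $u$, and put
$\bar\beta=((u-1)\beta_c+(n-u)\beta_e)/(n-1)$. The largest file size attained by
an exact-repair code is $n\alpha-\rho$, where
\[
\rho=\max\{\rho_n(\alpha,\bar\beta),\ \rho_L(\alpha,\beta_e)\}.
\]
\end{theo}

\begin{proof}
Concatenating the $n!$ permuted copies of a code gives a code of the basic model
with parameters $n!(\alpha,\bar\beta,M)$. So
$n\alpha-M\ge\rho_n(\alpha,\bar\beta)$, by (\ref{eq:tian}). Now select one node
per rack, and fix the most frequent joint content of the other $n-L$ nodes. The
files with this content form a basic code on the $L$ selected nodes, with
bandwidth $\beta_e$ and file size at least $M-(n-L)\alpha$. So
$n\alpha-M\ge\rho_L(\alpha,\beta_e)$.

For the construction, put $\sigma=n\alpha/\rho\in[1,n]$. Let $Z$ be a random
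integer in $\{\lfloor\sigma\rfloor,\lceil\sigma\rceil\}$ with mean $\sigma$. We
use two laws for a set $S$ of size $Z$. Under the \emph{spread} law, $S$ is
uniform. Under the \emph{packed} law, $S$ is uniform among the sets formed by
whole racks and a part of at most one more rack. Let $\mu$ be $\rho$ times a
mixture of the two laws. It has storage $\alpha$, and
$\Delta_\mu(\{v\})\le\sum_{S\not\ni v}\mu(S)=\rho-\alpha$. By
Theorem~\ref{th:con}, it attains $n\alpha-\rho$.

It remains to bound the bandwidths. Choose $1\le t\le n-1$ with
$Z\in\{t,t+1\}$. The average bandwidth $\beta'$ of $\mu$ satisfies
\[
n(n-1)\beta'=\rho\,\E[Z(Z-1)]=2tn\alpha-t(t+1)\rho\le n(n-1)\bar\beta.
\]
For a fixed $0\le t'\le L-1$, every packed set contains $t'$ or $t'+1$ of the
$L$ selected nodes. The same computation on these nodes shows that the packed
law has bandwidth at most $\beta_e$ between racks. If $\beta'\le\beta_e$, use
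the spread law. Otherwise, use the mixture whose bandwidth between racks is
exactly $\beta_e$. Its bandwidth inside a rack is at most $\beta_c$, because
$\beta'\le\bar\beta$.
\end{proof}

\subsection{Arbitrary $k$, $\tau$ and rack sizes}

\begin{theo}\label{th:two}
For all rack sizes, all $k$ and all $\alpha$, $\beta_c\ge\beta_e$, the file size
$\Mc(\alpha,\beta_c,\beta_e)$ is attained by a linear exact-repair code with
parameters $(\alpha,2\beta_c,2\beta_e)$. The constant $2$ cannot be replaced by
a smaller one, even for nonlinear codes, and even if $\tau$ and a common rack
size are fixed.
\end{theo}

\begin{lemm}\label{le:block}
Let $B$ be a set of $N\ge1$ nodes, and let $a,w\ge0$. There is a weighting on
the subsets of $B$ which gives storage $a$ to each node of $B$, has bandwidths
at most $2w$, and satisfies, for every $R$,
\[
\Delta_\mu(R)\le\sum_{i=j}^{N-1}(a-iw)^+,\qquad j=|R\cap B|.
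\]
\end{lemm}

\begin{proof}
If $a\le2w$, give weight $a$ to $B$. If $w=0$, give weight $a$ to each
singleton. Otherwise put $p=2w/a\in(0,1)$, and let
$\mu(S)=(a/p)\,p^{|S|}(1-p)^{N-|S|}$ for $\emptyset\ne S\subseteq B$. The
storage is $a$ and the bandwidths are $2w$. Lemma~\ref{le:group}, with
$J=B\setminus R$, gives
\[
\Delta_\mu(R)\le\frac ap\bigl(1-(1-p)^{N-j}\bigr)(1-jp)^+
=a(1-jp)^+\sum_{i<N-j}(1-p)^i.
\]
We may assume that $jp<1$. We must show that the sequence
\[
d_i=\bigl(1-(j+i)p/2\bigr)^+-(1-jp)(1-p)^i\qquad(i\ge0)
\]
has nonnegative partial sums. Removing the positive part does not change the
sign of $d_i$, and leaves a concave sequence which is nonnegative at $i=0$. So
the $d_i$ are first nonnegative and then negative, and it suffices to check
their total. Comparing the first term with an integral, this total is at least
$(1-jp/2)^2/p-(1-jp)/p\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
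Put $w=\beta_c-\beta_e$, and let $0\le a\le\alpha$. Add the weightings of
Lemma~\ref{le:block} for $V$ with parameters $(a,\beta_e)$ and for each rack
with parameters $(\alpha-a,w)$. The sum $\mu$ has storage $\alpha$ and
bandwidths at most $2\beta_c$ and $2\beta_e$. If $|R|=r$ and $R$ has $r_j$ nodes
in rack $j$, then
\[
\Delta_\mu(R)\le\Phi(R):=\sum_{i=r}^{n-1}(a-i\beta_e)^+
+\sum_{j=1}^L\sum_{i=r_j}^{n_j-1}(\alpha-a-iw)^+.
\]
Let $R^*$ fill the racks in decreasing order of size. Its vector $(r_j^*)$
majorizes every other $(r_j)$, and the function
$t\mapsto\sum_{i<t}(\alpha-a-iw)^+$ is concave. Hence $\Phi(R)\le\Phi(R^*)$ for
every $R$ and every $a$.

We now choose $a$. For $1\le t\le k$, put $x_t=(r+t-1)\beta_e$. Let
$y_1\le\dots\le y_k$ list the numbers $iw$, for all $j$ and $r^*_j\le i<n_j$.
Put $x_0=y_0=0$ and $x_{k+1}=y_{k+1}=\infty$. Let $s$ be the largest index with
$x_s+y_s\le\alpha$. There is a rational $a\in[x_s,x_{s+1}]$ with
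$\alpha-a\in[y_s,y_{s+1}]$, and for this $a$,
\[
\Phi(R^*)=\sum_{t=1}^s(\alpha-x_t-y_t).
\]
The list $y_1,\dots,y_s$ consists of the first $f_j$ numbers of each rack $j$,
for some $f_j$. Let $F\subseteq V\setminus R^*$ have $f_j$ nodes in rack $j$. The
bandwidths subtracted for this $F$ in (\ref{eq:cut}) add up to
\[
\beta_e\Bigl(sr+\binom s2\Bigr)+w\sum_j\Bigl(f_jr_j^*+\binom{f_j}2\Bigr)
=\sum_{t=1}^s(x_t+y_t).
\]
So $\Phi(R^*)\le\Lambda(R^*)$, and Theorem~\ref{th:con} attains $\Mc$.

Suppose that a constant $c$ works for a fixed $\tau$ and a fixed rack size. Take
$k=n-1$ and $\alpha=s\beta_e$, with an integer $s\ge2$. Since
$\beta_c\ge\beta_e$, we have
$\Lambda(R)\le\sum_{i\ge1}(\alpha-i\beta_e)^+=(s-1)\alpha/2$ for $|R|=1$. Thus
$n\alpha-\Mc\le(s+1)\alpha/2$, and Theorem~\ref{th:one} gives
$\rho_n(\alpha,c\bar\beta)\le(s+1)\alpha/2$. Take $t=\lfloor2n/(s+1)\rfloor$ in
(\ref{eq:tian}) and let $n\to\infty$. Since $\bar\beta\to\beta_e$, we obtain
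$c\ge2s/(s+1)$. As $s$ is arbitrary, $c\ge2$.
\end{proof}

\section{General rack model}
\label{sec:gen}

Let the nodes be the leaves of a rooted tree, whose inner vertices stand for
racks, data centers, regions and so on. Suppose that $\beta_{vf}$ depends only
on the lowest common ancestor of $v$ and $f$, and does not increase as this
ancestor moves towards the root. Different racks may have different sizes,
depths and bandwidths. Such bandwidths satisfy
\begin{equation}\label{eq:ultra}
\beta_{vf}\ge\min(\beta_{vg},\beta_{gf})\qquad\text{for all distinct }v,f,g,
\end{equation}
and we call any system satisfying (\ref{eq:ultra}) a \emph{hierarchy}.

The proof of Theorem~\ref{th:two} divided the storage between two levels, using
one set $R^*$ which was the worst for every division. A general hierarchy need
not have such a set. We use instead a single weighting which is good for all
$R$. It is built from an equilibrium measure, an idea borrowed from potential
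theory on trees \cite{Lyons}, \cite{MMS}.

\begin{theo}\label{th:four}
In every hierarchy and for every $k$, the file size $\Mc$ of (\ref{eq:cut}) is
attained by a linear exact-repair code with storage $\alpha$ and bandwidths
$4\beta_{vf}$.
\end{theo}

\begin{proof}
Scale so that $\alpha=1$. Put $G_{vv}=1$, and $G_{vf}=\min(1,2\beta_{vf})$ for
$v\ne f$. Then $G_{vf}\ge\min(G_{vg},G_{gf})$ for all $v,f,g$. In particular,
$G_{vf}=1$ is an equivalence relation, and equivalent nodes have equal rows in
$G$. Let $I$ contain one node of each class.

\emph{The equilibrium measure.} Minimize
$\frac12\lambda^{\mathsf T}G\lambda-\sum_c\lambda_c$ over the vectors
$\lambda\ge0$ supported on $I$. A minimum exists, since $G$ has nonnegative
entries and unit diagonal. At the minimum, $(G\lambda)_v\ge1$ for all $v\in I$,
and hence for all $v\in V$, with equality on the support of $\lambda$. Given
$v$, choose $c$ in the support with $G_{vc}$ largest. For each $g$ in the
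support, $G_{cg}\ge\min(G_{cv},G_{vg})=G_{vg}$. So
$(G\lambda)_v\le(G\lambda)_c=1$, and therefore
\begin{equation}\label{eq:eq}
\sum_{c\in I}\lambda_cG_{cv}=1\qquad\text{for all }v\in V.
\end{equation}
This system is rational, so we may take its solution $\lambda\ge0$ to be
rational. Note that $\lambda_c\le1$.

\emph{The weighting.} Let $\mu_c$ be the law of the random set which contains
each $v$ independently with probability $G_{cv}$, and let
$\mu=\sum_c\lambda_c\mu_c$. By (\ref{eq:eq}), the storage is $1$. Since
$\min(G_{cv},G_{cf})\le G_{vf}$,
\[
\beta^\mu_{vf}=\sum_c\lambda_cG_{cv}G_{cf}
\le G_{vf}\sum_c\lambda_c(G_{cv}+G_{cf})=2G_{vf}\le4\beta_{vf}.
\]
Fix $R$, put $\theta_c=\sum_{v\in R}G_{cv}$, and let $I'=\{c\in I:\theta_c<1\}$.
Under $\mu_c$, the sets $S\cap R$ and $S\setminus R$ are independent. So
Lemma~\ref{le:group} gives $\Delta_{\mu_c}(R)\le(1-\theta_c)^+$, and
\begin{equation}\label{eq:def}
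\Delta_\mu(R)\le\sum_{c\in I'}\lambda_c(1-\theta_c).
\end{equation}

\emph{Comparison with the mincut.} If $c\in I'$, then $G_{cv}<1$ for all
$v\in R$. Thus $c\notin R$ and $\sum_{v\in R}\beta_{cv}=\theta_c/2$. Also,
$\beta_{cg}=G_{cg}/2$ for distinct $c,g\in I$. Let $F$ contain each $c\in I'$
independently with probability $x_c=\min(1,2\lambda_c)$. By (\ref{eq:eq}),
$\sum_{g\in I'\setminus\{c\}}\beta_{cg}x_g\le1-\lambda_c$. Averaging the
expression in (\ref{eq:cut}) over $F$, we get
\[
\Lambda(R)\ge\sum_{c\in I'}x_c\Bigl(1-\frac{\theta_c}2-\frac{1-\lambda_c}2\Bigr)
=\sum_{c\in I'}\frac{x_c}2\,(1+\lambda_c-\theta_c).
\]
Each term is at least $\lambda_c(1-\theta_c)$. This is clear if
$x_c=2\lambda_c$. If $x_c=1$, it follows from $(1+\lambda_c)/2\ge\lambda_c$ and
$\theta_c/2\le\lambda_c\theta_c$. By (\ref{eq:def}),
$\Delta_\mu(R)\le\Lambda(R)$ for every $R$, and Theorem~\ref{th:con} completes
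the proof.
\end{proof}

Links of bandwidth zero remain unused, so the code respects any prescribed
locality inside racks or data centers. Condition (\ref{eq:ultra}) cannot be
dropped, as the known example of the pentagon \cite{Maz} shows.

\begin{exmp}
Let $n=5$ and $k=4$. Give bandwidth $\alpha$ to the edges of the cycle $12345$,
and zero to the other pairs. Then (\ref{eq:cut}) gives $\Mc=3\alpha$. However
much these bandwidths are multiplied, each node of an exact-repair code is a
function of its two neighbors. In terms of the joint entropies of the nodes,
\[
M+H(23)=H(1234)+H(23)\le H(123)+H(234)\le4\alpha,\qquad
M=H(235)\le H(23)+\alpha.
\]
Hence $M\le5\alpha/2<\Mc$.
\end{exmp}

\section{Analysis}
\label{sec:ana}

Let $\beta_c\ge\alpha$. In (\ref{eq:cut}), a node of $F$ which shares its rack
with another node of $F\cup R$ can be removed without loss. Therefore
\[
\Mc=k\alpha-\sum_{i=0}^{\kappa-1}(\alpha-(r+i)\beta_e)^+.
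\]
By (\ref{eq:modes}) and (\ref{eq:id2}), the modes $0$, $1$, $\kappa-1$ and
$\kappa$ meet this bound. The following table gives the corner points for five
racks of three nodes and $k=12$, where $r=3$ and $\kappa=4$.
\[
\begin{array}{l|rrrrr}
\text{mode }m&0&1&2&3&4\\\hline
\alpha&1&6&18&40&81\\
\beta_e&0&1&5&13&27\\
\text{largest $M$ of a linear exact-repair code}&8&66&212&479&972\\
\Mc&8&66&213&479&972
\end{array}
\]
Repair confined to a rack stores two thirds of the maximum $k\alpha$. If each
distant helper sends one sixth of its content, this fraction rises to $11/12$,
and one third suffices to reach the maximum. At mode $2$, linear exact repair is
strictly below the mincut bound.

When every rack has one node, $\kappa=k$, and Theorem~\ref{th:free} reduces to
the tradeoff of \cite{EM} and \cite{TiLin} with $n-1$ helpers.

\section{Conclusions}
\label{sec:end}

Coupling layers along inclusions reduces the design of an exact-repair code to
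the choice of a weighting of sets of nodes. Weightings on unions of racks give
the optimal linear codes when the racks are balanced and their internal traffic
is unrestricted. Packed and spread sets give the optimal codes for equal racks
and $k=n-1$. Sums of product measures attain the mincut bound with twice the
bandwidth in the rack model, and with four times the bandwidth in every
hierarchy.

Several questions remain. We have not determined the exact tradeoff when
$\beta_c<\alpha$ and $k<n-1$, nor for unbalanced racks with $\kappa\ge3$. In
these cases Theorem~\ref{th:two} locates it within a factor $2$ in bandwidth.
Proposition~\ref{pr:conv} is proved only for linear codes. The best constant for
general hierarchies lies between $2$ and $4$. Finally, our codes use generic
coefficients and may need large nodes, so explicit versions over small fields
would be of interest.

\end{document}
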